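# On the Price of Learning Robust Stability On-the-Fly: A Polynomial Law for Linear Quadratic Systems of Unknown Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust adversarial reinforcement learning (RARL) can be kept stable during training if it starts from a robustly stabilizing controller. We determine the cost of having no such controller. The learner acts on one trajectory of a linear system of unknown order. It knows only that some controller wins the linear quadratic (LQ) game at attenuation level $\gamma$, with closed-loop time constant $\tau\le\infty$. For a fixed number of sensors and actuators and large $\gamma$, we prove that the best achievable $\ell_2$-gain over $T$ steps is $\min\{T,\tau\}^{\Theta(\log\gamma)}$. The upper bound does not depend on the state dimension, whereas existing worst-case guarantees are exponential in it. It is attained by a double-loop algorithm built from semidefinite programs, which for finite $\tau$ also learns a robustly stabilizing controller with no stabilizing gain, resets, or $\mathcal H_\infty$-norm oracle. The lower bound holds for all causal policies, even randomized ones. We also show that two scalar blocks of structured uncertainty can rule out every horizon-free guarantee, although all the plants involved are uniformly stabilizable.

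## 1 Introduction

A policy trained in a simulator must eventually run on a different system. Robust adversarial reinforcement learning (RARL) [2] prepares for this by training the policy against an adversary that represents the mismatch. Zhang, Hu and Başar [1] analyzed RARL on linear quadratic (LQ) systems. They showed that training can destabilize the system, and that a double-loop method stays robustly stable *on-the-fly* if its first controller is robustly stabilizing. To find that controller, they assume a stabilizing gain and an oracle for $\mathcal H_\infty$-norms. They name unknown model order among the uncertainties of interest, and leave structured uncertainty open.

This raises a basic question. Suppose we keep only the analogue of their standing assumption, namely that the game is solvable for the real system. Can a learner stay robustly stable on-the-fly, and if not, how much must it lose? Known worst-case bounds grow exponentially with the state dimension [6, 7, 8], so they give nothing when the order is unbounded.

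We show that the loss is polynomial in time. Let $\mathcal G(\gamma,\tau,T)$ be the best $T$-step gain that one policy can guarantee on all systems whose game is solvable at level $\gamma$ with time constant $\tau$. Let $p$ be the total number of sensors and actuators, and let $N=\min\{T,\tau\}$. There are absolute constants $c,C,\gamma_0>0$ such that

$$N^{\,c\log\gamma}\ \le\ \mathcal G(\gamma,\tau,T)\ \le\ N^{\,Cp\log(p\gamma)}\qquad\text{for }\gamma\ge\gamma_0,\ N\ge(\log\gamma)^2.\tag{1.1}$$

Our contributions are the following.

- We identify a stability issue that affects every learning rule, and prove the lower bound in (1.1). A qualitative version already holds for two scalar uncertainty blocks.
- We give a double-loop algorithm that attains the upper bound. It preserves a discounted robust stability condition while doubling the horizon that the condition covers.
- We obtain a robustification method that needs neither a stabilizing gain nor an oracle. For fixed $p$, its cost is optimal up to a constant factor in the exponent.

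**Related work.** Work after [1] includes global convergence of direct $\mathcal H_\infty$ policy search [3], model-based single-loop updates from non-stabilizing gains [4], and RARL for $\mu$-synthesis [5]. These results concern optimization, and do not bound the signals in a real system during learning.

The closest results come from worst-case adaptive control. Cusumano and Poolla [6] obtained finite gain under parametric uncertainty, with a doubly exponential dependence on dimension (see [8]). Chen and Hazan [7] proved upper and lower bounds exponential in the state dimension $d$; their hard systems have $d$ inputs. Chen, Ghai, Hazan and Megretski [8] obtained gain $2^{\tilde O(d)}$ for fully actuated systems. Rantzer [9] treats finite model sets, and the bound in [10] is exponential in the number of unstable modes. Our class bounds neither the order, nor the number of models, nor the number of unstable modes. We know of no earlier polynomial upper bound, or matching lower bound, for it.

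Several ingredients are borrowed. Growing probes and restarts on a disturbance budget follow [6, 7, 8]. Discount annealing appears in [11], and alternating closed-loop identification with redesign appears in [12]. We use the projection view of feedback [13] and time-domain interpolation [14, 15]. The matrix products in our lower bound are of the kind used in nonlinear Fourier analysis [17], and the proof of Theorem 3.2 is inspired by Hardy martingales [18].

## 2 Preliminaries

### 2.1 LQ RARL with an Unknown System

Consider

$$x_{t+1}=Ax_t+B(u_t-w^u_t),\qquad y_t=Hx_t+w^y_t,\qquad x_0=0,\tag{2.1}$$

with $u_t\in\mathbb R^m$, $y_t\in\mathbb R^q$ and $p=m+q$. The matrices and the dimension of $x_t$ are unknown. A *policy* chooses $u_t$ as a function of $y_0,\dots,y_t$. It is deterministic unless stated otherwise. The adversary chooses $w=(w^y;w^u)$. Process disturbances and state costs, as in [1], are added in §4.4.

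Write $\zeta=(y;u)$ and $\|\zeta\|_T^2=\sum_{t<T}|\zeta_t|^2$. The game at level $\gamma$ has cost $\|\zeta\|_T^2-\gamma^2\|w\|_T^2$, and the protagonist wins if this is nonpositive for every $w$.

We identify signals and causal linear time-invariant maps with real formal power series in the delay $\lambda$. The plant is $P=\lambda H(I-\lambda A)^{-1}B$. Under a controller $u=Ky$ we have $\zeta=\Pi(P,K)w$, where

$$\Pi(P,K)=\begin{bmatrix}I\\K\end{bmatrix}(I-PK)^{-1}\begin{bmatrix}I&-P\end{bmatrix}.$$

We write $\|\cdot\|_\infty$ for the $\mathcal H_\infty$-norm on the unit disc.

**Definition 2.1** (Solvable Systems)**.** For $\gamma\ge2$ and $2\le\tau\le\infty$, the class $\mathcal S(\gamma,\tau)$ consists of all systems (2.1), of any order, that admit a controller $K_*$ for which $\Pi_*=\Pi(P,K_*)$ is analytic, with norm at most $\gamma$, on $|\lambda|<e^{1/\tau}$.

For $\tau=\infty$, this says only that a linear protagonist who knows the system can win at level $\gamma$. Finite $\tau$ adds that the closed-loop response decays like $e^{-t/\tau}$.

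We define $\mathcal G(\gamma,\tau,T)$ as the infimum of all $M$ for which a single policy achieves $\|\zeta\|_T\le M\|w\|_T$ for every system in $\mathcal S(\gamma,\tau)$ and every $w$.

### 2.2 Closed-Loop Maps and Finite-Horizon Norms

The map $\Pi(P,K)$ is the projection onto $\operatorname{gr}K=\{(y;Ky)\}$ along $\operatorname{gr}P=\{(Pu;u)\}$. Since $\zeta-w\in\operatorname{gr}P$, every policy satisfies

$$\Pi_*\zeta=\Pi_*w,\qquad\text{so}\qquad\|\Pi_*\zeta\|_T\le\gamma\|w\|_T.\tag{2.2}$$

For a matrix or vector series $f$, let $\|f\|_{(n)}$ be the operator norm of the lower triangular block Toeplitz matrix built from $f_0,\dots,f_{n-1}$. Thus $\|\Pi(P,K)\|_{(n)}$ is the smallest level at which $K$ wins the $n$-step game.

By the Carathéodory–Fejér theorem, some $h\equiv f \pmod{\lambda^n}$ has $\|h\|_\infty=\|f\|_{(n)}$. We call $h$ a *minimal extension* of $f$ modulo $\lambda^n$. Further background is in §A, and the proofs of our results are in §B.

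## 3 Stability Issues in Learning On-the-Fly

### 3.1 Stability Issue due to Unknown Order

**Thought Experiment.** A plant that has been silent for $n$ steps may be hiding a strong echo, delayed by $n$ steps and confined to a narrow frequency band. By the time the echo arrives, the learner has already put energy into that band. The adversary can then repeat the move with twice the delay and half the bandwidth. The learner's losses multiply. For a protagonist who knows the plant they need not, because the echoes live on different scales.

The next theorem makes this picture rigorous.

**Theorem 3.1.** There are absolute constants $c,\gamma_0>0$ with the following property. Let $\gamma\ge\gamma_0$ and $N=\min\{T,\tau\}\ge(\log\gamma)^2$. For every policy, possibly randomized, there are a system in $\mathcal S(\gamma,\tau)$ of order at most $4N$ and a disturbance consisting of one unit impulse at time $0$ such that

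$$\mathbb E\|\zeta\|_T\ge N^{c\log\gamma}.$$

The expectation is over the randomness of the policy.

Taking $\tau=\infty$ shows that solvability of the game does not give robust stability on-the-fly at any finite level. This holds even with one sensor and one actuator.

### 3.2 Stability Issue due to Structured Uncertainty

The obstruction also occurs in a standard uncertainty set. Consider the scalar interconnection $y=\lambda av+w^y$, $v=u-w^u+b\,(y-w^y)$, with two uncertain blocks $a,b$. Let

$$\mathcal D=\Big\{\frac{\lambda a}{1-\lambda ab}\ :\ a,b\text{ real, rational and stable},\ \|a\|_\infty,\|b\|_\infty<200\Big\}.$$

The controller $K=-b$ gives $I-\Pi(P,K)=(\lambda a;\,1-\lambda ab)\,[\,b\ \ 1\,]$. Hence $\mathcal D\subset\mathcal S(10^7,\infty)$.

**Theorem 3.2.** There is no policy and no $M<\infty$ such that $\|\zeta\|_T\le M\|w\|_T$ for all $P\in\mathcal D$, all $w$ and all $T$.

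## 4 Algorithms and Theory

### 4.1 A Double-Loop Algorithm

The inner loop learns under a guessed disturbance budget $b$. The outer loop revises the guess. Set

$$\epsilon=10^{-3}\gamma^{-5},\qquad\mu=p\epsilon^{-8},\qquad M_k=\mu^{k+1}b,\qquad\varrho=e^{1/\tau}.$$

We need one operation on series. Suppose $Z$ has constant term $\left[\begin{smallmatrix}I&0\\K_0&0\end{smallmatrix}\right]$. Using the binomial series, put

$$\widehat\Pi=\tfrac12I+\big(Z-\tfrac12I\big)\big(I+4(Z^2-Z)\big)^{-1/2},\qquad\operatorname{Lift}(Z)=\widehat\Pi_{21}\widehat\Pi_{11}^{-1}.\tag{4.1}$$

Since $(2Z-I)^2=I+4(Z^2-Z)$, the series $\widehat\Pi$ is idempotent. It has the same constant term as $Z$.

**Inner loop** (budget $b>0$). Restart the clock and ignore earlier data. In Steps 1–3, $\zeta$ denotes the weighted signal $(\varrho^t\zeta_t)_t$. Initialize $K=0$, $n=1$, $k=0$. While $n\le\tau\log(1/\epsilon)$, do the following.

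1. *Probe.* For $i=1,\dots,p$, run one experiment. Let $s_i$ be the current time, let $h$ be a minimal extension of $\zeta$ modulo $\lambda^{s_i}$ (with $h=0$ if $s_i=0$), and let $\alpha_i=p\epsilon^{-5}M_k$. For $2n$ steps, choose $u$ so that
$$\zeta-h-\alpha_i\lambda^{s_i}e_i\in\operatorname{gr}K.$$
Then increase $k$ by one.
2. *Identify.* Find a strictly causal $\widehat P$ such that
$$\big\|\zeta-\alpha_i\lambda^{s_i}\big(I-\Pi(\widehat P,K)\big)e_i\big\|_{(s_i+2n)}\le\epsilon^2\alpha_i/p,\qquad i=1,\dots,p.\tag{4.2}$$
3. *Solve the game on the model.* Minimize $\|\Pi(\widehat P,K')\|_{(2n)}$ over $K'$. Let $Z$ be a minimal extension, modulo $\lambda^{2n}$, of the optimal closed-loop map. Set $K\leftarrow\operatorname{Lift}(Z)$ and $n\leftarrow2n$.

If the loop finishes, return the controller $K(\lambda/\varrho)$ and apply it to all subsequent unweighted data.

**Outer loop.** An epoch beginning at time $\sigma$ runs the inner loop with $b=2\gamma\|\zeta\|_\sigma$. It ends at the first time when (4.2) is infeasible, or when the current output and proposed input would raise the unweighted $\ell_2$-norm of the epoch's data above $M_{k+1}$. At that time the input is zero, and a new epoch begins at the next step. If $b=0$, the epoch applies $u=0$ and ends at the first nonzero output.

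The key step is the use of $h$. The Toeplitz norm measures the peak of a signal's spectrum. Tracking a minimal extension lets us change controllers while losing only a factor $\gamma^{O(1)}$ in this norm, however long the past is. Each probe can therefore dominate the past at all frequencies at once, at a cost independent of $n$.

By Lemma A.2(iv), Steps 2 and 3 are semidefinite programs. Minimal extensions can be computed one coefficient at a time by semidefinite programs, and (4.1) is power series arithmetic. The first $T$ steps thus involve $\operatorname{poly}(p,T)$ programs of size $\operatorname{poly}(p,T)$. We assume that these are solved exactly.

### 4.2 Outer Loop Analysis

**Theorem 4.1.** There is an absolute constant $C$ such that, for every system in $\mathcal S(\gamma,\tau)$, every $w$, and every $T$ with $N=\min\{T,\tau\}\ge\max\{2,\log\gamma\}$, the algorithm satisfies

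$$\|\zeta\|_T\le N^{Cp\log(p\gamma)}\,\|w\|_T.$$

The algorithm knows neither $T$, nor the order, nor the size of $w$. For finite $\tau$, its gain is bounded over the infinite horizon. Theorems 3.1 and 4.1 together prove (1.1).

### 4.3 Inner Loop Analysis

Weighting replaces each series $f(\lambda)$ by $f(\varrho\lambda)$. Whenever we discuss Steps 1–3, the symbols $P,K_*,\Pi_*$ denote the weighted series. In particular, $\|\Pi_*\|_\infty\le\gamma$ still holds.

**Definition 4.2** (Discounted Robust Stability Condition)**.** A controller $K$ is *$n$-robust* if $\Pi(P,K)$ is analytic, with norm at most $\gamma+1$, on $|\lambda|<\epsilon^{1/n}$.

In other words, $K$ wins the game with discount factor $\epsilon^{2/n}$ at level $\gamma+1$ on the true weighted plant. Accuracy over $n$ lags is enough to obtain such a controller.

**Lemma 4.3** (Lifting)**.** Let $Z$ have a constant term as in (4.1). Suppose $\|Z\|_\infty\le\gamma+\frac12$, $Z^2\equiv Z\pmod{\lambda^n}$ and $\|Z(I-\Pi_*)\|_{(n)}\le\epsilon$. Then $\operatorname{Lift}(Z)$ is $n$-robust.

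**Lemma 4.4** (Preserving Robust Stability)**.** Suppose the unweighted data of an uninterrupted inner loop satisfy $\|\Pi_*\zeta\|_t\le b$ for all $t$. Then:

1. $K$ is $n$-robust whenever the loop condition is tested;
2. (4.2) is always feasible, and the norm of the data never exceeds the current cap $M_{k+1}$;
3. if the loop finishes, the returned controller has closed-loop $\mathcal H_\infty$-norm at most $\gamma+1$ on the true plant.

### 4.4 Variants with Process Disturbances and State Costs

Add a term $C_xw^x_t$ to the state equation and $x_t^\top Qx_t$ to the cost. Suppose that $K_*$ also has gain at most $\gamma$ from $w=(w^y;w^u;w^x)$ to $(Q^{1/2}x;\zeta)$, and let $(x^\circ,\zeta^\circ)$ be its response to $w$.

Then $\zeta-\zeta^\circ\in\operatorname{gr}P$, so $\Pi_*\zeta=\zeta^\circ$. This gives the inequality in (2.2), which is all that our analysis uses about $w$. Also, $x-x^\circ$ is the state of the $K_*$-loop under the disturbance $(w^y;w^u)=\zeta^\circ-\zeta$, $w^x=0$. Hence

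$$\|Q^{1/2}x\|_T\le\gamma\|\zeta\|_T+(\gamma+\gamma^2)\|w\|_T.$$

Theorem 4.1 therefore covers the full LQ cost, without knowledge of $C_x$ or $Q$.

## 5 Robustify Initializations without an Oracle

The inner loop alone is a robustification method that starts from $K=0$.

**Corollary 5.1.** Let $\max\{2,\log\gamma\}\le\tau<\infty$ and $T_0=\lceil4p\tau\log(1/\epsilon)\rceil$. Suppose the system lies in $\mathcal S(\gamma,\tau)$ and $\|w\|_{T_0}\le W$ for a known $W>0$. Within $T_0$ steps, the inner loop with $b=\gamma W$ returns $K$ with

$$\|\Pi(P,K)\|_\infty\le\gamma+1,$$

and the data it generates have norm at most $\tau^{Cp\log(p\gamma)}W$.

Conversely, let $\gamma\ge\gamma_0$ and $\tau\ge(\log\gamma)^2$. Any method that always returns such a $K$ when the disturbance has $\ell_2$-norm at most $1$ must, in some instance, generate data of norm at least $\tau^{c\log\gamma}/(\gamma+2)-1$.

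Persistent disturbances with $|w_t|\le1$ are covered by taking $W=\sqrt{T_0}$.

## 6 Concluding Remarks

Without a robustly stabilizing initialization, learning costs a power of the horizon, or of the closed-loop time constant if that is shorter. With a fixed number of sensors and actuators, the exponent is of order $\log\gamma$ and the state dimension plays no role.

We have not determined the leading constant in the exponent, its dependence on $p$, or whether the exponent vanishes for small $\gamma$. Our constants are far too large for practical use. It is also open whether policy gradient updates can replace the semidefinite programs.

## Broader Impact

This work is theoretical. It shows that the existence of a robust controller does not make it safe to learn one on the real system. The algorithm uses large probing inputs and should not be deployed as stated.

# Supplementary Materials

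## A Detailed Background

We use three classical theorems.

- **Carathéodory–Fejér** [15]. For every matrix series $f$ and every $n$, some $h\equiv f\pmod{\lambda^n}$ has $\|h\|_\infty=\|f\|_{(n)}$.
- **Fejér–Riesz.** An even, nonnegative trigonometric polynomial of degree at most $n$ equals $|a(e^{i\omega})|^2$ for a real polynomial $a$ of degree at most $n$. If it is positive, $a$ can be chosen with no zeros in the closed disc.
- **Corona theorem** [16, Ch. VIII]. There is an absolute $c_0$ such that, if $G$ is analytic on a disc with values in $\mathbb C^2$ and $0<\delta\le|G|\le1$, then $XG=1$ for an analytic row $X$ with $|X|\le(2/\delta)^{c_0}$.

For real data, $h$ and $X$ can be taken real by averaging with their coefficientwise conjugates.

**Lemma A.1.** The norm $\|\cdot\|_{(n)}$ is submultiplicative and nondecreasing in $n$. Moreover:

(i) $\|\lambda^sf\|_{(n+s)}=\|f\|_{(n)}$.

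(ii) For a vector series, $\|f\|_n\le\|f\|_{(n)}\le\sqrt n\,\|f\|_n$.

(iii) If $f$ is analytic with norm at most $\beta$ on $|\lambda|<r\le1$, then $\|f\|_{(n)}\le\beta r^{-n}$.

*Proof.* The first claims and (i) follow from the triangular Toeplitz structure. For (ii), use the first column and the bound $\|f\|_{(n)}\le\sum_{t<n}|f_t|$. For (iii), the Toeplitz matrix of $f(r\lambda)$ has norm at most $\beta$ and is conjugate to that of $f$ by $\operatorname{diag}(r^t)_{t<n}$. $\square$

**Lemma A.2.** Let $P,P'$ be strictly causal and $K,K'$ causal.

(i) $\Pi(P,K)$ has constant term $\left[\begin{smallmatrix}I&0\\K(0)&0\end{smallmatrix}\right]$, and $\Pi(P,K')\Pi(P,K)=\Pi(P,K')$.

(ii) Every idempotent series $\Pi$ with a constant term of this form equals $\Pi(P',K')$ for $K'=\Pi_{21}\Pi_{11}^{-1}$ and $P'=-\Pi_{12}(I-\Pi_{22})^{-1}$.

(iii) Let $E=\Pi(P',K')(I-\Pi(P,K))$. Then $E(0)=0$ and
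$$\Pi(P,K')=(I-E)^{-1}\big(\Pi(P',K')-E\big).$$

(iv) When either argument is fixed, the maps $\Pi(P,K)$ form an affine space.

*Proof.* (i) The constant term is immediate. The identity holds because both projections have kernel $\operatorname{gr}P$.

(ii) The first block column of $\Pi$ generates $\operatorname{gr}K'$, and the second block column of $I-\Pi$ generates $\operatorname{gr}P'$. So $\Pi$ fixes the first graph and annihilates the second.

(iii) By (i), $E(0)=0$. The map $\Pi(P',K')-E=\Pi(P',K')\Pi(P,K)$ annihilates $\operatorname{gr}P$ and agrees with $I-E$ on $\operatorname{gr}K'$.

(iv) We have $\Pi(P,K)=(I;K)[\,I+YK,\ -Y\,]=(I+PY';Y')[\,I,\ -P\,]$. For fixed $K$, $Y=(I-PK)^{-1}P$ ranges over all strictly causal series. For fixed $P$, $Y'=K(I-PK)^{-1}$ ranges over all causal series. $\square$

## B Proofs

### B.1 Proof of Theorem 3.1

It suffices to treat $m=q=1$. Further inputs can be given no effect, and further outputs can be left disconnected. Fix integers $\ell\ge10$ and $J\ge1$.

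**Step 1: A random plant.** For $0\le j<J$, let $n_j=4\ell2^j$ and

$$f_j(\omega)=\Big|2^{-j}\sum_{k<2^j}e^{ik\omega}\Big|^2.$$

Then $0\le f_j\le1$, its degree is below $2^j$, and its mean is $2^{-j}$. Draw the $\theta_j$ independently and uniformly from the multiples of $2\pi/n_j$ in $[0,2\pi)$.

By Fejér–Riesz, there are real polynomials $a_j,b_j$ of degree at most $n_j$, depending only on $\theta_j$, with

$$|a_j(e^{i\omega})|=\big(1-\tfrac12f_j(\omega-\theta_j)\big)^\ell\big(1-\tfrac12f_j(\omega+\theta_j)\big)^\ell,\qquad|a_j|^2+|b_j|^2=1$$

on the circle, and with $a_j$ free of zeros in the closed disc. Since $-\log(1-f/2)\le f$ on $[0,1]$,

$$-\log|a_j(0)|\le2\ell2^{-j}.\tag{B.1}$$

Define the polynomial matrices

$$V_j(\lambda)=\begin{bmatrix}a_j(\lambda)&-\lambda^{n_j}b_j(1/\lambda)\\\lambda^{n_j}b_j(\lambda)&\lambda^{2n_j}a_j(1/\lambda)\end{bmatrix}.$$

Each is unitary on the circle, hence contractive in the disc, and $\det V_j=\lambda^{2n_j}$.

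Put $G_j=(D_j;F_j)=V_0\cdots V_je_1$ and $G_{-1}=e_1$. Write $G=(D;F)=G_{J-1}$ and $n=n_{J-1}$. We have $F(0)=0$, $D(0)\ne0$ and $\deg G<4n$. So $P=F/D$ is a strictly causal plant of order below $4n$. Since $V_je_1=a_je_1+\lambda^{n_j}b_je_2$,

$$G_j\equiv a_jG_{j-1}\pmod{\lambda^{n_j}}.\tag{B.2}$$

Consequently, $P$ modulo $\lambda^{n_j}$ depends only on $\theta_0,\dots,\theta_{j-1}$.

**Step 2: The game is solvable at a level independent of $J$.** Let $|\lambda|=e^{-\eta}<1$. Let $i$ be the first index in $\{0,\dots,J-1\}$ with $2^i\eta\ge4$, and let $i=J$ if there is none.

Harnack's inequality for the nonnegative harmonic functions $-\log|a_j|$, together with (B.1), gives

$$\sum_{i\le j<J}-\log|a_j(\lambda)|\le\Big(1+\frac2\eta\Big)\sum_{i\le j<J}2\ell2^{-j}\le6\ell.$$

By contractivity, $V_i\cdots V_{J-1}e_1$ differs from $(\prod_{j\ge i}a_j)e_1$ by at most $\sum_{j\ge i}|\lambda|^{n_j}\le2e^{-16\ell}$. Its norm is therefore at least $e^{-7\ell}$.

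The contraction $V_0\cdots V_{i-1}$ has smallest singular value at least the modulus of its determinant. This modulus is $e^{-8\ell(2^i-1)\eta}\ge e^{-64\ell}$. Hence $|G|\ge e^{-71\ell}$ throughout the unit disc.

For $1\le|\lambda|\le e^{1/n}$, the identity $V_j(1/\lambda)^\top V_j(\lambda)=I$ gives $|G|\ge1$. The maximum principle gives $|G|\le|\lambda|^{4n}\le e^4$ there.

Apply the corona theorem on $|\lambda|<e^{1/n}$. It gives a real row $X=[X_y,X_u]$ with $X_yF+X_uD=1$ and $1+e^4|X|\le e^{c_1\ell}$, for an absolute constant $c_1\ge4$. As $X_u(0)\ne0$, the controller $K_*=-X_y/X_u$ is causal, and $\Pi(P,K_*)=I-(F;D)X$. Thus

$$P\in\mathcal S(\gamma,\tau)\quad\text{whenever }e^{c_1\ell}\le\gamma\text{ and }n\le\tau.\tag{B.3}$$

**Step 3: An identity valid for every policy.** Let $I_j$ be the mean of $f_j^{\ell+1}$. Since $f_j(\omega)\ge1-4^j\omega^2/2$, we have $f_j^{\ell+1}\ge\frac12$ for $|\omega|\le2^{-j}/\sqrt{\ell+1}$. So $I_j\ge2^{-j}/(2\pi\sqrt{\ell+1})$.

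The degree of $f_j^{\ell+1}$ is at most $n_j/2$. Hence

$$\kappa_j(e^{i\omega})=e^{in_j\omega/2}f_j(\omega-\theta_j)^{\ell+1}/I_j$$

defines a complex polynomial, and $\mathbb E_{\theta_j}\kappa_j=\lambda^{n_j/2}$. Because $f(1-f/2)\le\frac12$, at every point of the circle we have

$$\mathbb E_{\theta_j}|\kappa_ja_j|\le2^{-\ell}2^{-j}/I_j\le2\pi\sqrt{\ell+1}\;2^{-\ell}\le2^{-\ell/2}.$$

Let $\Psi_j=\prod_{i\le j}\kappa_ia_i$, with $\Psi_{-1}=1$. By independence, and with normalized measure on the circle,

$$\mathbb E_\theta\|\Psi_{J-1}\|_{L^1}\le2^{-\ell J/2}.\tag{B.4}$$

Let $w^u_0=-\iota$ with $\iota\in\{\pm1\}$, and let all other disturbances vanish. Fix $\iota$ and the random seed of the policy. Since $y_0=0$, the input $u_0$ depends on neither $\theta$ nor $\iota$.

Define the formal series $v_j=(u+\iota)/D_j$. Put $t_j=\sum_{i\le j}n_i/2<n_j$ and $t_{-1}=0$. Writing $[\cdot]_t$ for the coefficient of $\lambda^t$, (B.2) gives

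$$[\Psi_jv_j]_{t_j}=[\kappa_j\Psi_{j-1}v_{j-1}]_{t_j}.$$

By causality and Step 1, $\Psi_{j-1}v_{j-1}$ modulo $\lambda^{n_j}$ depends only on $\theta_0,\dots,\theta_{j-1}$. Averaging over $\theta_j$ thus turns the right side into $[\Psi_{j-1}v_{j-1}]_{t_{j-1}}$. By induction,

$$\mathbb E_\theta[\Psi_{J-1}v_{J-1}]_{t_{J-1}}=u_0+\iota.\tag{B.5}$$

**Step 4: Conclusion.** Assume the conditions in (B.3). Then $v_{J-1}=X(y;u+\iota)$, so $\|v_{J-1}\|_n\le\gamma(\|\zeta\|_n+1)$. Each coefficient of $\Psi_{J-1}$ is bounded by its $L^1$-norm. Hence (B.5) gives

$$|u_0+\iota|\le\gamma\sqrt n\;\mathbb E_\theta\big[\|\Psi_{J-1}\|_{L^1}(\|\zeta\|_n+1)\big].$$

Average over the seed and a uniform sign $\iota$. The left side averages to at least $1$. By (B.4), some fixed $\theta$ and $\iota$ satisfy

$$\mathbb E\|\zeta\|_n\ge\frac{2^{\ell J/2}}{\gamma\sqrt n}-1.$$

Take $\ell=\lfloor(\log\gamma)/c_1\rfloor$, and take the largest $J$ with $n=2\ell2^J\le N$. Then $2^J>N/(4\ell)\ge\sqrt N$, so $2^{\ell J/2}\ge N^{\ell/4}$. If $\gamma_0$ is large, both $\ell$ and $N$ are large, and $\gamma\sqrt n\le e^{c_1(\ell+1)}\sqrt N\le N^{\ell/10}$. Therefore $\mathbb E\|\zeta\|_T\ge N^{\ell/8}\ge N^{c\log\gamma}$. $\square$

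### B.2 Proof of Theorem 3.2

Suppose such a policy and such an $M$ exist. Call $(a,b)$ *admissible* if both functions have real coefficients, are analytic in the disc and continuous on its closure, and have norm below $200$.

An admissible pair agrees to any finite order with an admissible polynomial pair: take a close uniform approximation and correct finitely many coefficients. So the gain bound holds for all admissible pairs.

Let $w^u_0=-1$, with all other disturbances zero. Then $y=\lambda av$ and $v=u+1+by$, so the $\ell_2$-norm of $v$ is at most $201M+1$. The gain bound at $w=0$ forces $u_0=0$, so $v_0=1$. On the unit circle, define

$$\Omega(a,b)=\{1<|a|<3,\ |b|<56\},\qquad\Phi=\sup_{(a,b)\text{ admissible}}\int_{\Omega(a,b)}|v|^2.$$

Then $\Phi<\infty$, and the pair $(2,0)$ shows that $\Phi>0$. We prove $\Phi\ge2\Phi$, a contradiction. A *cutoff* will mean a continuous $[0,1]$-valued function on the circle that is invariant under conjugation.

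**Step 1: Change the blocks without changing the plant.** Fix an admissible pair and a cutoff $\chi$ with compact support in $\Omega(a,b)$. Let $h$ be a real Laurent polynomial uniformly close to $4\chi/(\lambda a)$, where this function is taken to be zero off the support. For large $S$, put

$$\phi=\lambda^{S+1}ah,\qquad a'=ae^{-\phi},\qquad b'=b+\frac{e^\phi-1}{\lambda a}.$$

These functions are analytic in the disc and continuous on its closure. We have $3e^4<200$ and $56+e^4+1<200$, and $h$ is small off the support of $\chi$. So $(a',b')$ is admissible once the approximation is close enough, independently of $S$.

Since $1-\lambda a'b'=e^{-\phi}(1-\lambda ab)$, the plant is unchanged. Hence $y$ and $u$ are unchanged, and $v'=e^\phi v$.

Fix $\lambda$ with $\chi(\lambda)=1$, and replace $\lambda^S$ by a free point $e^{i\alpha}$. Suppose first that the approximation is exact, so that $\phi=4e^{i\alpha}$. For $|\alpha|\le\pi/3$,

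$$|e^\phi|^2\ge e^4>48,\qquad|a'|\le3e^{-2}<1,\qquad|b'-b|\le e^4+1<56.$$

On this range, the argument of $e^\phi-1$ is within $\pi/6$ of $4\sin\alpha$. The latter sweeps an interval longer than $2\pi$ at speed at most $4$. So for a set of $\alpha$ of normalized measure at least $1/24$, the argument of $b'-b$ is within $\pi/3$ of that of $-b$ (any fixed direction will do if $b=0$). For these $\alpha$, the law of cosines gives $|b'|\le\max\{|b|,|b'-b|\}<56$.

These strict inequalities are uniform on the compact set $\{\chi=1\}$, so they survive a close approximation. Fix such an $h$.

For continuous $g$, the Riemann–Lebesgue lemma shows that $\int|v(\lambda)|^2g(\lambda,\lambda^S)$ tends to the corresponding integral over two independent points of the circle. For nonnegative lower semicontinuous $g$, that double integral is a lower bound for the limit inferior. With $\Omega'=\{|a'|<1,\ |b'|<56\}$, we obtain

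$$\liminf_{S\to\infty}\int_{\Omega'}|v'|^2\ge2\int_{\{\chi=1\}}|v|^2.\tag{B.6}$$

**Step 2: Change the plant after a long delay.** Fix $S$ and a cutoff $\chi'$ with compact support in $\Omega'$. Let $h'$ be a real Laurent polynomial uniformly close to $2\chi'$, and put $a''=a'+\lambda^{S'}h'$. For all large $S'$, the pair $(a'',b')$ is admissible and $\{\chi'=1\}\subset\Omega(a'',b')$.

By causality, each coefficient of the resulting signal $v''$ eventually equals that of $v'$ as $S'\to\infty$. These signals are bounded in $\ell_2$, so they converge weakly to $v'$. Therefore

$$\Phi\ge\liminf_{S'\to\infty}\int_{\{\chi'=1\}}|v''|^2\ge\int_{\{\chi'=1\}}|v'|^2.$$

Exhaust $\Omega'$ by the sets $\{\chi'=1\}$, apply (B.6), and exhaust $\Omega(a,b)$ by the sets $\{\chi=1\}$. Taking the supremum over $(a,b)$ gives $\Phi\ge2\Phi$. $\square$

### B.3 Proof of Lemma 4.3

All pointwise bounds below are on $|\lambda|<\epsilon^{1/n}$. The function $Z^2-Z$ has $\mathcal H_\infty$-norm at most $3\gamma^2$ and is divisible by $\lambda^n$. By Schwarz's lemma, it is pointwise at most $3\gamma^2\epsilon$.

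Since $(1-x)^{-1/2}-1\le x$ on $[0,\frac12]$, the series $\widehat\Pi$ is analytic there, and

$$\|\widehat\Pi-Z\|\le(\gamma+1)\cdot12\gamma^2\epsilon\le18\gamma^3\epsilon.$$

The function $Z(I-\Pi_*)$ has $\mathcal H_\infty$-norm at most $2\gamma^2$. Subtract its minimal extension modulo $\lambda^n$ and apply Schwarz's lemma again. This gives the pointwise bound $\epsilon+(2\gamma^2+\epsilon)\epsilon\le3\gamma^2\epsilon$.

Hence $E=\widehat\Pi(I-\Pi_*)$ satisfies $\|E\|\le30\gamma^4\epsilon=0.03/\gamma$. By Lemma A.2(ii) and (iii),

$$\Pi(P,\operatorname{Lift}(Z))=(I-E)^{-1}(\widehat\Pi-E).$$

This is analytic, with norm at most $(\gamma+0.52)/(1-0.03/\gamma)\le\gamma+1$. $\square$

### B.4 Proof of Lemma 4.4

Apply Lemma 4.3 with $n=1$ and $Z=\operatorname{diag}(I,0)$. It shows that $K=0$ is $1$-robust. We argue by induction, with the additional claim that the weighted data satisfy $\|\zeta\|_{(s)}\le M_k$ when experiment $k$ starts at time $s$. This is trivial for $k=0$.

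**Step 1: One experiment.** Experiment $k$ lasts $2n\le2^{k+1}$ steps, so it ends at a time $t=s+2n\le2^{k+2}$. Every experiment satisfies $\varrho^{2n}\le\epsilon^{-2}$. By Lemma A.1(ii), the weighted residual obeys

$$\|\Pi_*\zeta\|_{(t)}\le\sqrt t\,\varrho^tb\le(2\epsilon^{-2})^{k+1}b\le M_k.$$

Write $\Pi_K=\Pi(P,K)$ and $R=I-\Pi_K$. Since $K$ is $n$-robust, Lemma A.1(iii) gives

$$\|\Pi_K\|_{(2n)},\ \|R\|_{(2n)}\le2\gamma\epsilon^{-2}.$$

Modulo $\lambda^t$, the signal $\zeta-h-\alpha_i\lambda^se_i$ lies in $\operatorname{gr}K$, so $\Pi_K$ fixes it. Using $\Pi_K=\Pi_K\Pi_*$, we get

$$\zeta-\alpha_i\lambda^sRe_i\equiv h+\Pi_K\,\Pi_*(\zeta-h)\pmod{\lambda^t}.$$

We have $\|h\|_\infty\le M_k$ and $\|\Pi_*(\zeta-h)\|_{(t)}\le(1+\gamma)M_k$. The series $\Pi_*(\zeta-h)$ is divisible by $\lambda^s$, so only the first $2n$ coefficients of $\Pi_K$ act on it. By Lemma A.1(i),

$$\|\zeta-\alpha_i\lambda^sRe_i\|_{(t)}\le M_k+2\gamma\epsilon^{-2}(1+\gamma)M_k\le\epsilon^{-3}M_k=\epsilon^2\alpha_i/p.\tag{B.7}$$

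It follows that $\|\zeta\|_{(t)}\le\epsilon^{-3}M_k+2\gamma\epsilon^{-2}\alpha_i\le M_{k+1}$. This proves the additional claim for $k+1$. It also shows that the cap is respected, by Lemma A.1(ii) and $\varrho\ge1$.

**Step 2: Identification.** By (B.7), the true plant satisfies (4.2). Let $\widehat P$ be any solution, and put $\widehat R=I-\Pi(\widehat P,K)$. Comparing (4.2) with (B.7) gives $\|(\widehat R-R)e_i\|_{(2n)}\le2\epsilon^2/p$ for each $i$. Summing over columns,

$$\|\widehat R-R\|_{(2n)}\le2\epsilon^2.$$

**Step 3: The new controller.** Since $\Pi_*R=0$, the series $E=\Pi_*\widehat R$ satisfies $\|E\|_{(2n)}\le2\gamma\epsilon^2$. Lemma A.2(iii) gives

$$\|\Pi(\widehat P,K_*)\|_{(2n)}=\|(I-E)^{-1}(\Pi_*-E)\|_{(2n)}\le\gamma+\tfrac12.$$

By optimality, $\|Z\|_\infty\le\gamma+\frac12$. Modulo $\lambda^{2n}$, the series $Z$ is idempotent and $Z\widehat R\equiv0$. Also $R(I-\Pi_*)=I-\Pi_*$. Hence

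$$\|Z(I-\Pi_*)\|_{(2n)}=\|Z(R-\widehat R)(I-\Pi_*)\|_{(2n)}\le4\gamma^2\epsilon^2\le\epsilon.$$

By Lemma 4.3, the new controller is $2n$-robust. This completes the induction.

**Step 4: After the loop.** If the loop finishes, then $\varrho\epsilon^{1/n}>1$. Undoing the weighting gives $\|\Pi_K\|_\infty\le\gamma+1$.

Let $\zeta^-$ be the unweighted data collected so far, extended by zero. Its $\ell_2$-norm is at most $M_k$. Since $\zeta-\zeta^-\in\operatorname{gr}K$, we have $\zeta-\zeta^-=\Pi_K\Pi_*(\zeta-\zeta^-)$. So for all $t$,

$$\|\zeta\|_t\le M_k+(\gamma+1)(b+\gamma M_k)\le M_{k+1}.\qquad\square$$

### B.5 Proof of Theorem 4.1

Fix $T$ and put $W=\|w\|_T$. By causality, we may assume that $w_t=0$ for $t\ge T$. If $W=0$ then $\zeta=0$, so let $W>0$.

The stage with parameter $n$ begins at local time $2p(n-1)$. Before time $T$, an epoch therefore begins at most

$$L=1+\log_2\min\{T,\tau\log(1/\epsilon)\}$$

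stages. Its cap is at most $\Gamma b$, where $\Gamma=\mu^{pL+2}$.

Consider an epoch starting at time $\sigma$, and put $\nu=\|\zeta\|_\sigma$. Until its final step, the cap keeps the total norm below $(1+2\gamma\Gamma)\nu$. At a final step $t$, the input is zero. The first block of $\Pi_*(0)\zeta_t$ is $y_t$, so (2.2) gives $|y_t|\le\gamma W+\gamma\|\zeta\|_t$. Throughout the epoch, up to time $T$, the total norm is therefore at most

$$5\gamma^2\Gamma\max\{\nu,W\}.\tag{B.8}$$

Suppose that $\nu\ge W$, and let $\zeta^-$ be the data before $\sigma$, extended by zero. Whatever inputs are applied, (2.2) gives

$$\|\Pi_*(\zeta-\zeta^-)\|_t\le\gamma W+\gamma\nu\le b\qquad\text{for all }t.$$

By Lemma 4.4, this epoch never ends.

Every epoch that ends thus starts with $\nu<W$. By (B.8), the epoch containing time $T-1$ starts with $\nu\le5\gamma^2\Gamma W$. A second application of (B.8) gives

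$$\|\zeta\|_T\le(5\gamma^2\Gamma)^2W.$$

Finally, $N\ge\max\{2,\log\gamma\}$ implies $\log(1/\epsilon)\le9N$, so $L\le7\log_2N$. Since $\log\mu=O(\log(p\gamma))$, the theorem follows. $\square$

### B.6 Proof of Corollary 5.1

The loop lasts $\sum_n2pn<4p\tau\log(1/\epsilon)$ steps, so we may set $w_t=0$ for $t\ge T_0$. By (2.2), Lemma 4.4 applies with $b=\gamma W$. It gives the bound on $\Pi(P,K)$. It also bounds the norm of the data by $\Gamma\gamma W$, with $\Gamma$ as in §B.5.

For the converse, suppose a method always stops with data $\zeta^-$ of norm at most $U$. Turn it into a policy by applying the returned $K$ to all later data. Then $\zeta-\zeta^-=\Pi(P,K)(w-\zeta^-)$. So for all $T$,

$$\|\zeta\|_T\le U+(\gamma+1)(1+U)\le(\gamma+2)(1+U).$$

Theorem 3.1 with $T\ge\tau$ gives the stated lower bound on $U$. $\square$
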